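# Optimal Private Learning for Every Public Feature Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of differential privacy (DP) in convex empirical risk minimization when a linear input layer acts on public features. Jiang, Krichene and Mayoraz (2026) bounded this cost for a conditioned form of noisy gradient descent. Their bound grows with the square root of the number of parameters and has no matching lower bound. We introduce Split-DP, which uses a semidefinite program to split the public feature matrix $X$ into a part protected by ellipsoidal noise and a part that is discarded. Its excess risk is governed by a norm $\Phi_t(X)$. The new bound implies the earlier one, up to a constant, for every conditioning matrix, and can be polynomially smaller. Under zero-concentrated DP, we prove a matching lower bound for optimization over a ball. The bounds agree up to a universal constant **for each individual matrix $X$**, with no condition on the sample size, dimension or spectrum. Under approximate DP they agree up to $O(\sqrt{\log(1/\delta)})$. The same norm gives the optimal rates for regularized objectives and for label-private least squares.

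## 1. Introduction

In recommendation and advertising, the description of an item is often public while a user's response to it is sensitive. Label DP and DP with semi-sensitive features formalize this situation. The learner sees the whole public feature matrix before it spends any privacy budget, and can design its training procedure around that matrix.

Jiang, Krichene and Mayoraz (2026), henceforth JKM, do so by multiplying the public features by a conditioning matrix and running noisy gradient descent. Their main convergence result (Theorem 4.6) bounds the excess risk for convex losses after $T$ steps by

$$
\widetilde O\Big(NM\sqrt{\tfrac1T+\tfrac{\#\text{parameters}}{n^2\epsilon^2}}\Big). \tag{1}
$$

Here $M$ bounds the gradients and $N$ is the initial distance to the optimum, both measured after conditioning.

This bound charges for every parameter, however little it affects the predictions. Other analyses replace the parameter count by the rank, remove it at the price of a slower rate, or exploit spectral decay. Their optimality results concern the worst case over a family of datasets. A learner with public features knows exactly which matrix it faces, which raises a sharper question:

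> *Given the public feature matrix, what is the smallest excess risk that a private algorithm can guarantee, and can it be attained efficiently?*

Our answer rests on two ways of treating public features. They can be used in the gradient, at the cost of noise shaped like an ellipsoid that contains them. They can also be left out, at the cost of a bias that must be controlled for all labels. We divide the matrix optimally between the two treatments and show that no private algorithm does better by more than a constant.

Our contributions are as follows.

1. We propose Split-DP (Algorithm 1) and prove privacy and utility guarantees for all the convex models of JKM (Theorems 4.1–4.3).
2. We prove matching lower bounds for every public feature matrix (Theorem 4.5). To our knowledge, no such matrix-by-matrix characterization was known, even for generalized linear models (GLMs).
3. We obtain the optimal rate of label-private least squares for every design (Corollary 4.7).
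4. For incoherent designs, we show that the optimal rate is the average of the leading singular values (Proposition 5.1). This yields polynomial improvements over several earlier bounds at once.

## 2. Related Work

**Label DP and Public Features.** Ghazi et al. (2024) obtain excess risk $\widetilde O(1/\sqrt{n\epsilon})$ for convex Lipschitz losses with a finite sensitive domain, by optimizing with approximate gradients. Their lower bound uses specially constructed public features. Ullah et al. (2024) obtain the same privacy term for GLMs with unlabeled public data. Chua et al. (2026) determine worst-case rates under local label DP.

**Geometry in Private Optimization.** The rate $\sqrt d/(n\epsilon)$ over a ball is due to Bassily et al. (2014). For unconstrained GLMs it improves to $\min\{\sqrt{\mathrm{rank}}/(n\epsilon),1/\sqrt{n\epsilon}\}$ (Song et al., 2021; Arora et al., 2022). Li et al. (2022) exploit gradients that decay outside low-dimensional subspaces. The closest algorithm to ours is that of Asi et al. (2021), who clip gradients to an ellipsoid and add noise of the same shape. They prove near-optimality for fully private gradients in a box. We keep their ellipsoidal noise, but choose the ellipsoid and the modified features jointly, accounting for cancellation in the bias across samples.

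**Linear Queries.** Our norm $\gamma$ is the error of the best factorization mechanism (Nikolov et al., 2013; Edmonds et al., 2020). Such mechanisms are nearly optimal for large datasets, and among unbiased mechanisms (Nikolov and Tang, 2023). In our setting each feature vector belongs to one person and bias can help. This resembles the private-bits model, for which Muthukrishnan and Nikolov (2012) give discrepancy lower bounds.

Our estimation bound follows the fingerprinting and score-attack method (Bun et al., 2014; Cai et al., 2023), with a prior built from a dual solution of our semidefinite program. Modifying a likelihood ratio to obtain a $\chi^2$ bound under approximate DP is an idea used by Nikolov and Tang.

## 3. Preliminaries

**Problem Formulation.** A dataset consists of $n$ pairs $(x_i,z_i)$. The vector $x_i\in\mathbb R^d$ is public, and $z_i$ holds the label and any private features. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$. For parameters $\theta=(\Theta,w)\in\mathbb R^{p\times d}\times\mathbb R^q$, the empirical loss is

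$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\Theta x_i,w;z_i).
$$

**Assumption 3.1.** For every $i$ and $z$, the function $\theta\mapsto\ell(\Theta x_i,w;z)$ is convex. At every $\theta$ it has a subgradient $(g x_i^\top,h)$ with $\|g\|\le G$ and $\|h\|\le L$.

Write $r=\max_i\|x_i\|$ and $M^2=G^2r^2+L^2$. The convex models of JKM satisfy this assumption. There $w$ collects the private embedding and the prediction head, and $L^2=\widehat G^2R^2+\overline G^2$ in their notation. Conditioning by an invertible matrix $C$ amounts to replacing $X$ by $XC^\top$.

**Privacy.** Datasets are adjacent if they have the same $X$ and differ in one $z_i$. Let $P,Q$ be the output laws on any two adjacent datasets. An algorithm is $(\epsilon,\delta)$-DP if $P(O)\le e^\epsilon Q(O)+\delta$ for all events $O$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergences satisfy $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$.

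We use the following facts (Bun and Steinke, 2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- A $\rho$-zCDP algorithm is $k^2\rho$-zCDP for changes to $k$ records.
- For $\epsilon\le\log(1/\delta)$, $\rho$-zCDP with $\rho=\epsilon^2/(8\log(1/\delta))$ implies $(\epsilon,\delta)$-DP.

**Notation.** Unmarked norms and inner products are Euclidean or Frobenius. The rows of $A,B\in\mathbb R^{n\times d}$ are written as column vectors $a_i,b_i$.

## 4. Split-DP: Splitting the Public Feature Matrix

Define

$$
\gamma(A)^2=\min\{\operatorname{tr}\Gamma:\ a_ia_i^\top\preceq\Gamma\text{ for all }i\},\qquad
\nu(B)^2=\min\Big\{\sum_i\lambda_i:\ BB^\top\preceq\operatorname{diag}(\lambda)\Big\}.
$$

The first quantity measures the noise needed to use the features $A$. The second bounds the bias caused by dropping the features $B$. It is the usual semidefinite relaxation of $\max_{g\in\{\pm1\}^n}\|B^\top g\|$. For $t>0$, set

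$$
\Phi_t(X)=\min_A\ \big\{t\,\gamma(A)+\nu(X-A)\big\}. \tag{2}
$$

This is a semidefinite program of size polynomial in $n$ and $d$ (Appendix A), and it involves only public data. Our rates are expressed through

$$
\boxed{\ \Psi=\frac Gn\,\Phi_{\sqrt{p/\rho}}(X)+L\min\Big\{1,\frac{\sqrt q}{n\sqrt\rho}\Big\}.\ }
$$

**Algorithm 1: Split-DP**

*Input:* the dataset, an initial point $\theta_0$, a radius $N$, a budget $\rho$, and step sizes $\eta_0,\dots,\eta_{T-1}$.

1. Find $A$ attaining (2) for $t=\sqrt{p/\rho}$, and $\Gamma$ attaining $\gamma(A)$.
2. For $k=0,\dots,T-1$:
   - Compute the subgradients $(g_ix_i^\top,h_i)$ at $\theta_k$.
   - Draw standard Gaussians $W\in\mathbb R^{p\times d}$ and $W'\in\mathbb R^q$, and set
   $$
   v^\Theta=\frac1n\sum_i g_ia_i^\top+\frac{2G}n\sqrt{\frac T\rho}\,W\Gamma^{1/2},\qquad
   v^w=\frac1n\sum_i h_i+\frac{2L}n\sqrt{\frac T\rho}\,W'.
   $$
   - If $q>n^2\rho$, replace $v^w$ by $0$. Let $v_k=(v^\Theta,v^w)$.
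   - Let $\theta_{k+1}$ be the projection of $\theta_k-\eta_kv_k$ onto the ball of radius $N$ about $\theta_0$.
3. Return $\bar\theta=\frac1T\sum_{k<T}\theta_k$.

### 4.1 Privacy and Utility Guarantees

The next three theorems are proved in Appendices B, C and D.

**Theorem 4.1 (Privacy).** *Under Assumption 3.1, the sequence of iterates of Algorithm 1 is $\rho$-zCDP.*

**Theorem 4.2 (Convergence, Convex).** *Under Assumption 3.1, run Algorithm 1 with $\eta_k=N/(M\sqrt T+2\Psi T)$. For every $\theta^*$ with $\|\theta^*-\theta_0\|\le N$,*

$$
\mathbb E\,\mathcal L(\bar\theta)-\mathcal L(\theta^*)\le N\Big(\frac M{\sqrt T}+4\Psi\Big).
$$

**Theorem 4.3 (Convergence, Strongly Convex).** *Under Assumption 3.1, let $\mathcal L_\mu(\theta)=\mathcal L(\theta)+\frac\mu2\|\theta\|^2$ with $\mu>0$. Run Algorithm 1 with $\theta_0=0$, $N=M/\mu$, $\eta_k=4/(\mu(k+2))$, and $v_k+\mu\theta_k$ in place of $v_k$. Let $\bar\theta$ average the iterates with weights proportional to $k+1$. Then*

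$$
\mathbb E\,\mathcal L_\mu(\bar\theta)-\min\mathcal L_\mu\le\frac{32M^2}{\mu T}+\frac{33\Psi^2}{\mu}.
$$

**Remark 4.4 (Comparison).** Theorem 4.2 covers unconstrained minimization, given a bound $N$ on the distance to a minimizer. The step size of JKM uses the same quantity. Lemma A.1(d) gives

$$
\Phi_t(X)\le r\min\big\{t\sqrt{\operatorname{rank}X},\ 2\sqrt{nt}\big\}. \tag{3}
$$

Hence $\Psi\le M\sqrt{pd+q}/(n\sqrt\rho)$. Applying Theorem 4.2 to $XC^\top$ therefore recovers (1) for every conditioning matrix $C$. For $p=1$ and $q=0$, (3) also recovers both the rank-dependent and the dimension-free GLM rates.

### 4.2 Optimality for Every Public Feature Matrix

Let $z=(y,u)$ range over the product of the unit balls of $\mathbb R^p$ and $\mathbb R^q$. The loss

$$
\ell(v,w;z)=-G\langle y,v\rangle-L\langle u,w\rangle \tag{4}
$$

satisfies Assumption 3.1.

**Theorem 4.5 (Lower Bound).** *Fix any $X$ and any $\rho\in(0,1]$, and use the loss (4). Consider an algorithm, possibly designed for this $X$, that is either $\rho$-zCDP or $(\sqrt\rho,\delta)$-DP with $\delta\le\rho/(256\max\{p,q\})$. Let $\hat\theta$ be its output and let $c=10^{-8}$.*

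*(a) If $\|\hat\theta\|\le N$ always, then on some dataset with public matrix $X$,*

$$
\mathbb E\,\mathcal L(\hat\theta)-\min_{\|\theta\|\le N}\mathcal L(\theta)\ge cN\Psi .
$$

*(b) With no restriction on $\hat\theta$, on some dataset with public matrix $X$,*

$$
\mathbb E\,\mathcal L_\mu(\hat\theta)-\min\mathcal L_\mu\ge c\Psi^2/\mu .
$$

Taking $T\ge M^2/\Psi^2$ in Theorems 4.2 and 4.3, we conclude that **for every $X$ and every $\rho\le1$, the minimax excess risks under Assumption 3.1 and $\rho$-zCDP are $\Theta(N\Psi)$ over the ball and $\Theta(\Psi^2/\mu)$ with regularization.**

Dividing $\rho$ by $a\ge1$ multiplies $\Psi$ by at most $\sqrt a$. Thus, under $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta$ as in the theorem, the convex rate is determined up to $O(\sqrt{\log(1/\delta)})$. The condition on $\delta$ involves neither $n$ nor $d$.

The proof (Appendix E) first shows that $\sum_iy_ix_i^\top$ cannot be privately estimated to accuracy much better than $\Phi_t(X)$. This alone does not give part (a). If the sum is large, its direction may be easy to find, and the loss (4) only asks for the direction. We therefore subtract a private estimate from the labels, run the optimizer on the residual, and estimate the residual's length separately.

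**Remark 4.6.** For $p=1$ and $q=0$, the loss (4) is a GLM with labels in $[-1,1]$. The lower bound then holds within the model class of JKM. For $p>1$ it uses vector labels, which Assumption 3.1 allows. Section 4.4 shows that a scalar output can make the problem easier.

### 4.3 Private Linear Regression

**Corollary 4.7.** *Let $X=U\Sigma V^\top$ be a compact singular value decomposition, and let $\mathcal L(\theta)=\frac1n\|X\theta-y\|^2$ with private labels $y\in[-1,1]^n$. For $\rho\le1$, the unconstrained minimax excess risk under $\rho$-zCDP is*

$$
\Theta\big(\Phi_{1/\sqrt\rho}(U)^2/n\big).
$$

The proof is in Appendix F.

**Comparison.** When $\|U^\top y\|$ is of order $\sqrt n$, the regression bound of JKM (Lemma 4.13) is of order $G\sqrt{d/(n\rho)}$. By (3), the optimal rate is $O(hd/(n\rho))$, where $h\le1$ is the largest squared row norm of $U$. Adding isotropic noise to $U^\top y$ already gives this last estimate. The corollary identifies the exact order for each design.

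### 4.4 Scalar Prediction Heads

Suppose that only labels are private, Assumption 3.1 holds, and the loss is $l(f_i(\theta),y_i)$. Here $l$ is differentiable and $f_i(\theta)=f_w(\Theta x_i)$ is scalar and differentiable. Let $J(\theta)$ have rows $\sup_y|l'(f_i(\theta),y)|\,\nabla f_i(\theta)$, taken to be zero when $\nabla f_i(\theta)=0$. These rows have norm at most $M$, and the gradient of sample $i$ is row $i$ times a scalar in $[-1,1]$.

The matrix $J(\theta_k)$ depends only on public data and earlier releases. We may therefore recompute the split at step $k$, with $(X,p,G,q)$ replaced by $(J(\theta_k),1,1,0)$. The proofs of Theorems 4.1 and 4.2 are conditional on the past. They apply unchanged, with $\Psi$ replaced by any bound on $\Phi_{1/\sqrt\rho}(J(\theta))/n$ over the ball. By (3), the value $2M/(n\sqrt\rho)^{1/2}$ always works, whatever the sizes of the embedding and the head.

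## 5. Examples

The spectrum alone does not determine the rate. The one-column matrices $\mathbf 1_n$ and $\sqrt n\,e_1$ have the same singular value. For $1\le t\le n$, however, (2) and Lemma A.1(c) give $\Phi_t(\mathbf 1_n)=t$ and $\Phi_t(\sqrt n\,e_1)=\sqrt n$. The spectrum does suffice when the left singular vectors are spread over the samples.

**Proposition 5.1.** *Let $s_1\ge s_2\ge\cdots$ be the singular values of $X/\sqrt n$, padded with zeros, and let $U$ hold the left singular vectors. Suppose that $K\ge1$ and $\sum_{j\le l}U_{ij}^2\le Kl/n$ for all $i$ and all $l\le\operatorname{rank}X$. For $1\le t\le n$ and $k=\lceil n/t\rceil$,*

$$
\frac t{2\sqrt K}\sum_{j\le k}s_j\ \le\ \Phi_t(X)\ \le\ (1+\sqrt K)\,t\sum_{j\le k}s_j .
$$

The proof is in Appendix F. For GLMs with $K=O(1)$, $\rho\le1$ and $m=n\sqrt\rho\ge1$, the optimal excess risk is thus

$$
\Theta\Big(GN\cdot\frac{s_1+\dots+s_{\lceil m\rceil}}m\Big).
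$$

**Power-Law Spectra.** Let $X=H\operatorname{diag}(j^{-a})$, where $H$ is an $n\times n$ Hadamard matrix and $\frac12<a<1$ is fixed. Then $K=1$ and $r=\Theta(1)$. Take $G=N=1$, with the comparator anywhere in the unit ball. Ignoring logarithms, the guarantees are as follows.

| Analysis | Excess risk | At $a=\frac34$, $m=\sqrt n$ |
|---|---|---|
| JKM, best conditioning matrix | $\sqrt n/m$ | $1$ |
| Dimension-free rate (Arora et al.; Ghazi et al.) | $m^{-1/2}$ | $m^{-1/2}$ |
| Sum of all coordinate scales (Asi et al.) | $n^{1-a}/m$ | $m^{-1/2}$ |
| Restricted Lipschitz bound (Li et al.) | $m^{-2a/(2a+1)}$ | $m^{-3/5}$ |
| **Theorems 4.2 and 4.5** | $\Theta(m^{-a})$ | $\Theta(m^{-3/4})$ |

For the first row, conditioning turns the radius into $\|C^{-1}\|_{\rm op}$, and $\|C^{-1}\|_{\rm op}\max_i\|Cx_i\|\ge r$. No choice of $C$ improves (1) uniformly over the ball.

## 6. Conclusion

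One efficiently computable norm of the public feature matrix determines the cost of zCDP for convex models with a linear input layer. Split-DP attains this cost up to a universal constant, which we have not optimized.

Some questions remain. Theorem 4.5(a) requires the output to lie in the ball, and we do not know the exact rate when it may leave the ball. The dependence on $\delta$ is unresolved within a factor $\sqrt{\log(1/\delta)}$. We have not treated non-convex losses or evaluated the method empirically.

## A. Properties of the Norms

By Schur complements and the AM–GM inequality,

$$
\gamma(A)=\min\Big\{\tfrac12(\alpha+\operatorname{tr}\Gamma'):\begin{pmatrix}\alpha&a_i^\top\\a_i&\Gamma'\end{pmatrix}\succeq0\ \ \forall i\Big\},
$$

$$
\nu(B)=\min\Big\{\tfrac12\Big(\beta+\sum_i\lambda_i'\Big):\begin{pmatrix}\operatorname{diag}\lambda'&B\\B^\top&\beta I\end{pmatrix}\succeq0\Big\}.
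$$

So (2) is a semidefinite program, and $\gamma,\nu$ are convex. They are absolutely homogeneous and vanish only at zero, so they are norms. Neither changes when a row is negated. We will use that $aa^\top\preceq\Gamma$ holds exactly when $a=\Gamma^{1/2}u$ for some $\|u\|\le1$.

**Lemma A.1.**

*(a) If $g_1,\dots,g_n\in\mathbb R^p$ have norm at most $1$, then $\|\sum_ig_ib_i^\top\|\le\nu(B)$.*

*(b) For any random matrix $e$ with $d$ columns, $\sum_i(\mathbb E\|eb_i\|^2)^{1/2}\le\nu(B)(\mathbb E\|e\|^2)^{1/2}$.*

*(c) $\Phi_t(X)=\max\{\langle X,B\rangle:\gamma(B)\le1,\ \nu(B)\le t\}$.*

*(d) $\gamma(B)\le\sqrt{\operatorname{rank}B}\,\max_i\|b_i\|$ and $\nu(B)\le\sqrt n\|B\|_{\rm op}$. Moreover, (3) holds.*

*Proof.* Let $\lambda$ attain $\nu(B)$.

(a) If $g$ has rows $g_i$, then $\|g^\top B\|^2=\operatorname{tr}(g^\top BB^\top g)\le\sum_i\lambda_i\|g_i\|^2\le\nu(B)^2$.

(b) Rows with $\lambda_i=0$ vanish and can be omitted. The constraint on $\lambda$ is then equivalent to $\sum_ib_ib_i^\top/\lambda_i\preceq I$. By Cauchy–Schwarz, the sum in (b) is at most

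$$
\Big(\sum_i\lambda_i\Big)^{1/2}\Big(\mathbb E\sum_i\|eb_i\|^2/\lambda_i\Big)^{1/2}\le\nu(B)(\mathbb E\|e\|^2)^{1/2}.
$$

(c) We first check the standard fact that $\gamma$ and $\nu$ are dual norms. If $\Gamma$ attains $\gamma(A)$, then (b) gives

$$
\langle A,B\rangle\le\sum_i\|\Gamma^{1/2}b_i\|\le\gamma(A)\nu(B).
$$

Conversely, the program defining $\nu(B)^2$ is strictly feasible. Semidefinite duality gives $\Omega\succeq0$ with unit diagonal and $\operatorname{tr}(B^\top\Omega B)=\nu(B)^2$. Put $A=\Omega B$. By Cauchy–Schwarz, $\langle a_i,v\rangle^2\le v^\top B^\top\Omega Bv$ for every $v$. Hence $\gamma(A)\le\nu(B)$, while $\langle A,B\rangle=\nu(B)^2$. This proves duality.

The norm $\Phi_t$ is the infimal convolution of $t\gamma$ and $\nu$. Its dual norm is therefore $\max\{\nu/t,\gamma\}$, which gives (c).

(d) Take $\Gamma$ to be $\max_i\|b_i\|^2$ times the projector onto the row space, and take $\lambda_i=\|B\|_{\rm op}^2$. The choice $A=X$ gives the first bound in (3).

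For the second, let $k=\lfloor n/t\rfloor$ and obtain $A$ by projecting the rows of $X$ onto its top $k$ right singular vectors (so $A=X$ if $k\ge\operatorname{rank}X$). Then $t\gamma(A)\le tr\sqrt k\le r\sqrt{nt}$. Also $\|X-A\|_{\rm op}\le\|X\|/\sqrt{k+1}\le r\sqrt t$, so $\nu(X-A)\le r\sqrt{nt}$. ∎

## B. Privacy Analysis

*Proof of Theorem 4.1.* Write $a_i=\Gamma^{1/2}u_i$ with $\|u_i\|\le1$, and condition on the earlier steps. The matrix $v^\Theta$ is a post-processing of

$$
\frac1n\sum_ig_iu_i^\top+\frac{2G}n\sqrt{\frac T\rho}\,W.
$$

The sum has sensitivity at most $2G/n$, so this release is $\rho/(2T)$-zCDP. The same holds for $v^w$, whose mean has sensitivity at most $2L/n$. Composing the $2T$ releases proves the theorem. ∎

## C. Convergence Under Convex Losses

**Lemma C.1.** *Let $\nabla_k=\frac1n\sum_i(g_ix_i^\top,h_i)\in\partial\mathcal L(\theta_k)$. Conditionally on the past,*

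$$
\|\mathbb Ev_k-\nabla_k\|\le\Psi,\qquad(\mathbb E\|v_k\|^2)^{1/2}\le M+2\Psi\sqrt T .
$$

*Proof.* By Lemma A.1(a), the bias of $v^\Theta$ is at most $\beta_1=G\nu(X-A)/n$. Since $\mathbb E\|W\Gamma^{1/2}\|^2=p\operatorname{tr}\Gamma$, its noise has root mean square norm $2\sqrt T\zeta_1$, where $\zeta_1=Gt\gamma(A)/n$.

For $v^w$, the corresponding pair $(\beta_2,\zeta_2)$ is $(0,L\sqrt q/(n\sqrt\rho))$ if $q\le n^2\rho$, and $(L,0)$ otherwise. In both cases $\beta_1+\beta_2+\zeta_1+\zeta_2=\Psi$. The claims follow from $\|\nabla_k\|\le M$ and the triangle inequality. ∎

*Proof of Theorem 4.2.* Let $D_k=\mathbb E\|\theta_k-\theta^*\|^2$ and let $\eta$ be the common step size. Projection does not increase the distance to $\theta^*$, so

$$
\mathbb E\langle v_k,\theta_k-\theta^*\rangle\le\frac{D_k-D_{k+1}}{2\eta}+\frac\eta2\mathbb E\|v_k\|^2. \tag{5}
$$

Since $\|\theta_k-\theta^*\|\le2N$, convexity and Lemma C.1 give

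$$
\mathbb E\mathcal L(\theta_k)-\mathcal L(\theta^*)\le\mathbb E\langle v_k,\theta_k-\theta^*\rangle+2N\Psi .
$$

Averaging over $k$ and using Jensen's inequality,

$$
\mathbb E\mathcal L(\bar\theta)-\mathcal L(\theta^*)\le\frac{N^2}{2\eta T}+\frac\eta2\big(M+2\Psi\sqrt T\big)^2+2N\Psi=\frac{NM}{\sqrt T}+4N\Psi .\qquad∎
$$

## D. Convergence Under Strongly Convex Losses

*Proof of Theorem 4.3.* We use the averaging argument of Lacoste-Julien et al. (2012). The minimizer $\theta^*$ has norm at most $M/\mu$, because $\mathcal L$ is $M$-Lipschitz. Put $v_k'=v_k+\mu\theta_k$. By Lemma C.1,

$$
\mathbb E\|v_k'\|^2\le(2M+2\Psi\sqrt T)^2\le V:=8M^2+8T\Psi^2 .
$$

Strong convexity, the bias bound, and the inequality $\Psi x\le\Psi^2/\mu+\mu x^2/4$ give

$$
\mathbb E\mathcal L_\mu(\theta_k)-\mathcal L_\mu(\theta^*)\le\mathbb E\langle v_k',\theta_k-\theta^*\rangle+\frac{\Psi^2}\mu-\frac\mu4D_k .
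$$

By (5), applied to $v_k'$ and $\eta_k$, the right side is at most

$$
\frac{\Psi^2}\mu+\frac{2V}{\mu(k+2)}+\frac\mu8\big(kD_k-(k+2)D_{k+1}\big).
$$

Multiply by $k+1$ and sum over $k<T$. The last terms telescope to a nonpositive number. Dividing by $T(T+1)/2$ and using Jensen's inequality bounds the excess risk by $\Psi^2/\mu+4V/(\mu T)$, as claimed. ∎

## E. Lower Bounds

Throughout this appendix, let

$$
\epsilon=\sqrt\rho\le1,\qquad\delta\le\frac{\epsilon^2}{256p},\qquad t=\frac{\sqrt p}\epsilon,\qquad\Phi=\Phi_t(X).
$$

Let $\mathcal Y$ be the set of $n\times p$ matrices whose rows have norm at most $1$, and let $\mathcal C=\{\pm p^{-1/2}\}^{n\times p}\subset\mathcal Y$. Label matrices are adjacent if they differ in one row. Write $S(y)=y^\top X=\sum_iy_ix_i^\top$.

### E.1 A Common Consequence of the Two Privacy Notions

Call a mechanism *$(\kappa,\delta)$-stable* if, for its output laws $P,Q$ on each ordered pair of adjacent inputs, there is a function $\Lambda\ge0$ with

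$$
\Lambda\,dQ\le dP,\qquad\mathbb E_Q\Lambda\ge1-\delta,\qquad\mathbb E_Q\Lambda^2\le e^\kappa .
$$

**Lemma E.1.**

*(a) A $\rho'$-zCDP mechanism is $(2\rho',0)$-stable, and an $(\epsilon,\delta)$-DP mechanism is $(8\epsilon^2,\delta)$-stable.*

*(b) Both stability parameters add under adaptive composition.*

*(c) For a $(\kappa,\delta)$-stable mechanism and any $V$ that is square-integrable under $P$ and $Q$,*

$$
\mathbb E_PV-\mathbb E_QV\le\sqrt{(e^\kappa-1+2\delta)\,\mathbb E_QV^2}+\sqrt{\delta\,\mathbb E_PV^2}.
$$

*Proof.* (a) For zCDP, take $\Lambda=dP/dQ$ and use the Rényi divergence of order two.

For DP, take $\Lambda=\min\{dP/dQ,e^\epsilon\}$, using the absolutely continuous part of $P$. The two directions of the DP inequality give $\mathbb E_Q\Lambda\ge1-\delta$ and $\mathbb E_Q(e^{-\epsilon}-\Lambda)_+\le\delta$. Since $|\Lambda-1|\le e^\epsilon-1+(e^{-\epsilon}-\Lambda)_+$,

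$$
\mathbb E_Q(\Lambda-1)^2\le2(e^\epsilon-1)^2+2\delta\le8\epsilon^2 .
$$

As $\mathbb E_Q\Lambda\le1$, this implies $\mathbb E_Q\Lambda^2\le1+8\epsilon^2\le e^{8\epsilon^2}$.

(b) Multiply the functions $\Lambda$ of the successive conditional laws, and integrate from the last step to the first.

(c) Write

$$
\mathbb E_PV-\mathbb E_QV=\mathbb E_Q[(\Lambda-1)V]+\int V\,(dP-\Lambda\,dQ).
$$

We have $\mathbb E_Q(\Lambda-1)^2\le e^\kappa-1+2\delta$. The measure $dP-\Lambda\,dQ$ is nonnegative, is bounded by $dP$, and has mass at most $\delta$. Apply Cauchy–Schwarz to each term. ∎

### E.2 Estimation

**Lemma E.2.** *Let $\widehat S$ be a function of the output of a $(10\epsilon^2,\delta)$-stable mechanism on $\mathcal C$. Then*

$$
\tau:=\max_{y\in\mathcal C}\big(\mathbb E\|\widehat S-S(y)\|^2\big)^{1/2}\ge\Phi/500 .
$$

*Proof.* Assume $\tau<\infty$. Let $B$ attain the maximum in Lemma A.1(c). Negating a row preserves feasibility, so $\langle x_i,b_i\rangle\ge0$ for every $i$. These numbers sum to $\Phi$.

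Since $\gamma(B)\le1$, we can write $b_i=Fu_i$ with $\|F\|\le1$ and $\|u_i\|\le1$. Append a zero column to $F$ and one coordinate to each $u_i$, so that every $u_i\in\mathbb R^{d+1}$ is a unit vector.

*The prior.* Draw a standard Gaussian matrix $\xi\in\mathbb R^{p\times(d+1)}$. Given $\xi$, draw independent signs $\sigma_{ij}$ with probabilities proportional to $\exp(\sigma_{ij}(\xi u_i)_j)$. Set $y=\sigma/\sqrt p$, run the mechanism on $y$, and let $e=\widehat S-S(y)$. Define

$$
c_i=\sigma_i-\tanh(\xi u_i)\in\mathbb R^p,
$$

with $\tanh$ applied coordinatewise. Given $\xi$, the $c_i$ are independent, have mean zero, and have covariance at most $I$. Also $\|c_i\|\le2\sqrt p$ and

$$
\nabla_\xi\log\Pr(\sigma\mid\xi)=\sum_ic_iu_i^\top .
$$

*Accuracy forces correlation.* The conditional law of $e$ given $(\xi,\sigma)$ depends only on $\sigma$, which takes finitely many values. Gaussian integration by parts, followed by Cauchy–Schwarz, gives

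$$
\sum_i\mathbb E\langle c_i,eb_i\rangle=\mathbb E\langle e,\xi F^\top\rangle\ge-\sqrt p\,\tau .
$$

Each $(\xi u_i)_j$ is standard normal. Hence $\mathbb E\langle c_i,y_l\rangle$ is $0$ for $l\ne i$ and $\sqrt p\,\chi$ for $l=i$, where

$$
\chi=\mathbb E_{g\sim\mathcal N(0,1)}\operatorname{sech}^2g\ \ge\ \mathbb E\exp(-g^2)=1/\sqrt3 .
$$

It follows that $\sum_i\mathbb E\langle c_i,S(y)b_i\rangle=\sqrt p\,\chi\Phi$. Therefore

$$
\sum_i\mathbb E\langle c_i,\widehat Sb_i\rangle\ge\sqrt p\,(\chi\Phi-\tau). \tag{6}
$$

*Privacy limits correlation.* Fix $i$ and put $\tau_i^2=\mathbb E\|eb_i\|^2$. Obtain $y'$ from $y$ by redrawing row $i$ independently, given $\xi$. Conditionally on $(\xi,y,y')$, let $P$ and $Q$ be the output laws on $y$ and $y'$. For an output $o$, define

$$
V(o)=\big\langle c_i,(\widehat S(o)-S(y'))b_i\big\rangle .
$$

Given $\xi$, the vector $c_i$ is centered and independent of $y'$, and $y'$ has the same law as $y$. Averaging over $(\xi,y,y')$ thus gives

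$$
\mathbb E\,\mathbb E_PV=\mathbb E\langle c_i,\widehat Sb_i\rangle,\qquad\mathbb E\,\mathbb E_QV=0,\qquad\mathbb E\,\mathbb E_QV^2\le\tau_i^2 .
$$

Under $P$ we have $\widehat S-S(y')=e+(y_i-y_i')x_i^\top$, so

$$
(\mathbb E\,\mathbb E_PV^2)^{1/2}\le2\sqrt p\,\big(\tau_i+2\langle x_i,b_i\rangle\big).
$$

By convexity, $\exp(10\epsilon^2)-1+2\delta\le\exp(10)\,\epsilon^2\le(149\epsilon)^2$. Lemma E.1(c) and Jensen's inequality now give

$$
\mathbb E\langle c_i,\widehat Sb_i\rangle\le\big(149\epsilon+2\sqrt{p\delta}\big)\tau_i+4\sqrt{p\delta}\,\langle x_i,b_i\rangle .
$$

We have $\sqrt{p\delta}\le\epsilon/16$, and Lemma A.1(b) gives $\sum_i\tau_i\le\nu(B)\tau\le\sqrt p\,\tau/\epsilon$. Summing over $i$,

$$
\sum_i\mathbb E\langle c_i,\widehat Sb_i\rangle\le150\sqrt p\,\tau+\Phi/4. \tag{7}
$$

Together, (6) and (7) yield $(1/\sqrt3-1/4)\Phi\le151\tau$, which implies the lemma. ∎

### E.3 From Estimation to Optimization

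**Lemma E.3.** *Let $\mathcal A$ be $\epsilon^2$-zCDP or $(\epsilon,\delta)$-DP on $\mathcal Y$, with output $\widehat\Theta$ of norm at most $1$. Suppose that*

$$
\mathbb E\big[\|S(y)\|-\langle\widehat\Theta,S(y)\rangle\big]\le\alpha\qquad\text{for all }y\in\mathcal Y .
$$

*Then $\alpha\ge10^{-7}\Phi$.*

*Proof.* We may assume $X\ne0$. Let $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Let $\psi$ be the maximum of $\|S(y)\|$ over $y\in\mathcal Y$ with at most $k$ nonzero rows.

*Step 1: small groups have little influence.* Let $y$ attain $\psi$, and let $P,Q$ be the output laws of $\mathcal A$ on $y$ and $-y$. Their total variation distance is at most $3/4$. Under zCDP this follows from Pinsker's inequality, since the KL divergence is at most $k^2\epsilon^2\le1$. Under DP, group privacy gives $P(O)\le e\,(Q(O)+k\delta)$, so the distance is at most $1-1/e+1/256$.

Since $|\langle\widehat\Theta,S(y)\rangle|\le\psi$, the excess risks on $y$ and $-y$ sum to at least $2\psi(1-3/4)$. Hence

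$$
\psi\le4\alpha. \tag{8}
$$

We now construct an estimator of $S(y)$ for inputs $y\in\mathcal C$.

*Step 2: recenter.* Let $A$ attain (2) and let $\Gamma$ attain $\gamma(A)$. Release $y^\top A+(2/\epsilon)W\Gamma^{1/2}$, with $W$ standard Gaussian. As in Appendix B, this is $\epsilon^2/2$-zCDP. Its expected distance from $S(y)$ is at most $\nu(X-A)+2t\gamma(A)\le2\Phi$.

Project the release onto the compact convex set $S(\mathcal Y)$, and let $\hat y\in\mathcal Y$ be the least-norm preimage of the projection. The residual $\Delta=S(y)-S(\hat y)$ satisfies $\mathbb E\|\Delta\|\le2\Phi$.

*Step 3: estimate the direction of the residual.* Run $\mathcal A$ on $(y-\hat y)/2\in\mathcal Y$. For fixed $\hat y$, this map preserves adjacency. Conditionally on $\hat y$, we have $\mathbb E[\|\Delta\|-\langle\widehat\Theta,\Delta\rangle]\le2\alpha$. Using $\|\widehat\Theta\|\le1$,

$$
\mathbb E\big\|\,\|\Delta\|\widehat\Theta-\Delta\big\|^2\le2\,\mathbb E\Big[\|\Delta\|\big(\|\Delta\|-\langle\widehat\Theta,\Delta\rangle\big)\Big]\le8\alpha\Phi. \tag{9}
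$$

*Step 4: estimate its length.* We use a Lipschitz envelope, a standard device in DP (see Kasiviswanathan et al., 2013). Fix $\hat y$, and let $f(y')=\|S(y')-S(\hat y)\|$. Let $h(y,y')$ count the rows in which $y$ and $y'$ differ. Dividing those rows into groups of size at most $k$ gives

$$
|f(y)-f(y')|\le2\psi\big(h(y,y')/k+1\big).
$$

Define

$$
\tilde f(y)=\min_{y'\in\mathcal C}\big\{f(y')+2\psi\,h(y,y')/k\big\}.
$$

Then $f-2\psi\le\tilde f\le f$, and $\tilde f$ has sensitivity at most $2\psi/k\le4\psi\epsilon$. The release $\hat f=\tilde f(y)+\mathcal N(0,16\psi^2)$ is therefore $\epsilon^2/2$-zCDP. By (8),

$$
\big(\mathbb E(\hat f-\|\Delta\|)^2\big)^{1/2}\le5\psi\le20\alpha. \tag{10}
$$

*Step 5: combine.* By Lemma E.1, the releases of Steps 2–4 are jointly $(10\epsilon^2,\delta)$-stable. Set $\widehat S=S(\hat y)+\hat f\,\widehat\Theta$. Its error is

$$
\widehat S-S(y)=(\hat f-\|\Delta\|)\widehat\Theta+(\|\Delta\|\widehat\Theta-\Delta).
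$$

Lemma E.2, (9) and (10) imply $\Phi/500\le20\alpha+\sqrt{8\alpha\Phi}$. If $\alpha<10^{-7}\Phi$, the right side is less than $\Phi/1000$, a contradiction. ∎

### E.4 Proof of Theorem 4.5

Write $\Psi=\Psi_1+\Psi_2$, where $\Psi_1=G\Phi/n$. First fix all $u_i=0$ in the loss (4), so that $\mathcal L(\theta)=-\frac Gn\langle\Theta,S(y)\rangle$.

For (a), apply Lemma E.3 to $\widehat\Theta/N$. The worst-case excess risk is at least $10^{-7}N\Psi_1$.

For (b), the minimizer of $\mathcal L_\mu$ has $\Theta^*=GS(y)/(\mu n)$, and the excess risk is at least $\frac\mu2\|\widehat\Theta-\Theta^*\|^2$. By Lemmas E.1(a) and E.2, its worst-case expectation is at least $\Psi_1^2/(2\cdot500^2\mu)$.

If $q\ge1$, next fix all $y_i=0$ and vary the $u_i$. This is the same problem with $(X,p,G)$ replaced by $(\mathbf 1_n,q,L)$. We have $\gamma(\mathbf 1_n)=1$ and $\nu(\mathbf 1_n)\le n$. Taking $B=\min\{1,t'/n\}\mathbf 1_n$ in Lemma A.1(c) shows that $\Phi_{t'}(\mathbf 1_n)\ge\min\{n,t'\}$. With $t'=\sqrt{q/\rho}$, both lower bounds therefore hold with $\Psi_2$ in place of $\Psi_1$.

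Since $\max\{\Psi_1,\Psi_2\}\ge\Psi/2$, the theorem follows. ∎

## F. Private Linear Regression and Spectral Bounds

*Proof of Corollary 4.7.* The excess risk of $\theta$ equals $\frac1n\|\Sigma V^\top\theta-U^\top y\|^2$. The problem is thus equivalent to estimating $U^\top y$ in mean squared error. Lemmas E.1(a) and E.2, applied to $U$ with $p=1$, give the lower bound.

For the upper bound, let $A$ attain $\Phi_{1/\sqrt\rho}(U)$ and let $\Gamma$ attain $\gamma(A)$. Release $\hat s=A^\top y+\sqrt{2/\rho}\,\Gamma^{1/2}W$, with $W$ a standard Gaussian vector, and return $V\Sigma^{-1}\hat s$. As in Appendix B, this is $\rho$-zCDP. Its error satisfies

$$
\mathbb E\|\hat s-U^\top y\|^2\le\nu(U-A)^2+2\gamma(A)^2/\rho\le2\Phi_{1/\sqrt\rho}(U)^2.\qquad∎
$$

*Proof of Proposition 5.1.* Let $l=\min\{k,\operatorname{rank}X\}$ and $s=\sum_{j\le k}s_j$. Let $U_l,V_l$ hold the top $l$ left and right singular vectors, and let $v_j$ be the columns of $V_l$.

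For the upper bound, let $A$ be the rank-$l$ truncation of $X$, and set $\Gamma=Ks\sum_{j\le l}s_jv_jv_j^\top$. The $s_j$ are nonincreasing, so summation by parts gives $n\sum_{j\le l}s_jU_{ij}^2\le Ks$. Each $a_i$ lies in the range of $\Gamma$, and

$$
a_i^\top\Gamma^{+}a_i=\frac n{Ks}\sum_{j\le l}s_jU_{ij}^2\le1 .
$$

Thus $\gamma(A)\le\sqrt{\operatorname{tr}\Gamma}=\sqrt K\,s$. By Lemma A.1(d), $\nu(X-A)\le ns_{k+1}\le ns/k\le ts$. Substituting in (2) proves the upper bound.

For the lower bound, put $B_0=U_lV_l^\top$. Since $k\le2n/t$, Lemma A.1(d) gives

$$
\nu(B_0)\le\sqrt n,\qquad\gamma(B_0)\le k\sqrt{K/n}\le2\sqrt{Kn}/t .
$$

Hence $B=tB_0/(2\sqrt{Kn})$ is feasible in Lemma A.1(c), and $\langle X,B\rangle=ts/(2\sqrt K)$. ∎
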